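# On the Limiting Copula of Quantile and Dispersion Estimators without Moment or Density Conditions

Claude

*Autonomous unpublished manuscript*

**Abstract.** For an iid sample, Bräutigam and Kratz proved that a sample quantile and the $r$-th absolute central sample moment are jointly asymptotically normal, provided that the density is positive at the quantile and the moment of order $2r$ is finite. We show that the Gaussian dependence survives when both assumptions are removed. For every continuous distribution and every real $r\in[1,3]$, hence for the sample mean absolute deviation and the sample variance, the copula of the two estimators converges to an explicit Gaussian copula. The bound $3$ is sharp: for every $r>3$ the statement fails for a distribution with a smooth positive density. When the moment of order $2r$ is finite, we also determine the asymptotic dependence between the dispersion estimator and an arbitrary set of order statistics.

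*AMS classification:* 60F05; 62G30; 62H05; 62H20

## 1. Introduction and Notation

The joint limit law of a sample quantile and the sample mean was derived in [13] and [10]. Particular pairs of quantile and dispersion estimators were treated in [7] and [3]. Bräutigam and Kratz [4, Theorem 1] then proved the joint asymptotic normality of a sample quantile with the sample variance or the sample mean absolute deviation (MAD). Their Theorem 7 covers absolute central moments of any integer order $r$, and [5] gives a functional version for weakly dependent processes. These theorems need a fixed quantile level, a positive density at the quantile, and a finite moment of order $2r$.

Known results for heavier tails rest on regular variation. Segers [19] found a stable limit for the sample MAD alone. For sums in a bivariate domain of attraction, a Gaussian and a non-Gaussian stable component are asymptotically independent [17]. As for extreme ranks, asymptotic independence from the sample mean is studied in [18] and [6], from the sample variance in [14], and from other order statistics in [9]. The corresponding statements for the MAD and the median absolute deviation (MedianAD) are anticipated in [4], but not proved there.

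Here we study the copula of the two estimators, which makes sense even when neither has a limit law. For $r\le3$ it converges for *every* continuous distribution, with no density, moment or domain-of-attraction condition. For $r>3$ this is false, and we give a moment condition of optimal order that restores it.

Section 2 states and discusses the results, Section 3 gives examples, and Section 4 concludes. The proofs are in the Appendix.

**Notation**

Let $X_1,\dots,X_n$ be iid copies of a random variable (rv) $X$ with cdf $F$ and quantile function $q$. We take $X_i=q(U_i)$ with $U_i$ iid uniform on $(0,1)$, so that the order statistics satisfy $X_{(k)}=q(U_{(k)})$. For a fixed real $r\ge1$, the estimators are
$$q_n(p)=X_{(\lceil np\rceil)},\qquad \hat m_n=\frac1n\sum_{i=1}^n|X_i-\bar X_n|^r .$$
For $r=1$, $\hat m_n$ is the sample MAD. For $r=2$, it is the sample variance up to the factor $n/(n-1)$.

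Put $s(t)=\operatorname{sgn}(t)|t|^{r-1}$. Whenever $\mathbb E|X|^{\max(1,r-1)}<\infty$, set
$$\mu=\mathbb EX,\qquad b=\mathbb E\,s(X-\mu),\qquad \psi(x)=|x-\mu|^r-rb\,(x-\mu).$$
The norm of $L^2(0,1)$ is $\|\cdot\|$, and $C_\rho$ is the Gaussian copula with parameter $\rho\in[-1,1]$. For rv's $Y,Z$ and a $\sigma$-field $\mathcal A$, define
$$\Delta_\rho(Y,Z)=\sup_{y,z}\big|\mathbb P(Y\le y,Z\le z)-C_\rho\big(\mathbb P(Y\le y),\mathbb P(Z\le z)\big)\big|,$$
$$\alpha(Y,\mathcal A)=\sup_{y\in\mathbb R,\ E\in\mathcal A}\big|\operatorname{Cov}(\mathbf 1_{Y\le y},\mathbf 1_E)\big|=\tfrac12\sup_y\mathbb E\big|\mathbb P(Y\le y\mid\mathcal A)-\mathbb P(Y\le y)\big|.$$
For continuous margins, $\Delta_\rho$ is the uniform distance from the copula of $(Y,Z)$ to $C_\rho$. The coefficient $\alpha$ lies in $[0,1/4]$ and vanishes exactly under independence.

## 2. Asymptotic Dependence of Quantile and Dispersion Estimators for General iid rv's

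We name three conditions:

- $(ND)$: $X$ is not concentrated on two points and, if $r=1$ and $\mathbb E|X|<\infty$, then $\mathbb P(X=\mu)=0$.
- $(M_r)$: $\mathbb E|X|^{2r}<\infty$.
- $(T_r)$: $\mathbb EX^2=\infty$ or $\mathbb E|X|^{r-1}<\infty$.

Every continuous distribution satisfies $(ND)$. Condition $(T_r)$ follows from $(M_r)$, and it holds for every distribution when $r\le3$.

Under $(M_r)$, let $g(u)=\psi(q(u))-\mathbb E\psi(X)$. The function $\psi$ takes each value at most twice, since it is strictly convex if $r>1$, and $|b|<1$ if $r=1$. So $(ND)$ gives $\|g\|>0$. For $0<p<1$ define
$$\rho(p)=\begin{cases}\dfrac{\int_p^1g(u)\,du}{\|g\|\sqrt{p(1-p)}}&\text{if }(M_r)\text{ holds},\\[2ex]0&\text{otherwise},\end{cases}$$
and put $\rho(0)=\rho(1)=0$. By Cauchy–Schwarz and $\int_0^1 g=0$, the function $\rho$ is continuous on $[0,1]$.

### 2.1 The Limiting Copula

**Theorem 1.** *Assume $(ND)$ and $(T_r)$. Then, for every $\varepsilon\in(0,1/2)$,*
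$$\sup_{\varepsilon\le p\le1-\varepsilon}\Delta_{\rho(p)}\big(q_n(p),\hat m_n\big)\underset{n\to\infty}{\longrightarrow}0. \tag{1}$$
*In particular, if $1\le r\le3$, then (1) holds for every continuous $F$. Under $(ND)$ and $(M_r)$, the supremum may be taken over all $p\in(0,1]$.*

This contains Theorems 1 and 7 of [4]. Their hypotheses imply ours, make each estimator asymptotically normal on its own, and give $\rho(p)=\operatorname{Cor}(\psi(X),\mathbf 1_{X>q(p)})$, which is the correlation found there. Joint normality then follows from (1), and smooth functions of the estimators are handled by the Delta method.

The next two subsections strengthen the two cases of Theorem 1.

### 2.2 Finite Moment: Arbitrary Sets of Ranks

For $K\subset\{1,\dots,n\}$, let $\mathcal U_K=\sigma(U_{(k)}:k\in K)$. This $\sigma$-field contains $\sigma(X_{(k)}:k\in K)$, with equality if $F$ is continuous. The points $k/(n+1)$, $k\in K$, cut $(0,1)$ into intervals. Let $g_K$ be the step function obtained by averaging $g$ over each of them.

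**Theorem 2.** *Assume $(ND)$ and $(M_r)$. Then*
$$\max_{K\subset\{1,\dots,n\}}\left|\alpha(\hat m_n,\mathcal U_K)-\frac1{2\pi}\arcsin\frac{\|g_K\|}{\|g\|}\right|\longrightarrow0 .$$
*The same holds for any statistic $\hat D_n$ such that, for a constant $D$ and a centred non-zero $g\in L^2(0,1)$,*
$$\sqrt n(\hat D_n-D)=n^{-1/2}\sum_{i=1}^n g(U_i)+o_P(1). \tag{2}$$

Thus asymptotic independence from $\mathcal U_{K_n}$ holds if and only if $\|g_{K_n}\|\to0$. The sample MedianAD satisfies (2) under the conditions of [4, Theorem 2], by the Bahadur representation of [15]. So the following corollary covers both statements anticipated in [4].

**Corollary 3.** *If $k_n=o(n)$, each statistic of Theorem 2 is asymptotically independent of the $k_n$ smallest and $k_n$ largest observations taken together.*

For a single extreme, this can also be deduced from (2) and the classical results on sums quoted above.

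### 2.3 Infinite Moment: The Winsorised Sample

Fix any $\ell>0$. Put $w(x)=\max(-\ell,\min(x,\ell))$ and $\mathcal W_n=\sigma(w(X_1),\dots,w(X_n))$.

**Theorem 4.** *Assume $(ND)$, $(T_r)$ and $\mathbb E|X|^{2r}=\infty$. Then $\alpha(\hat m_n,\mathcal W_n)\to0$.*

In particular, $\hat m_n$ is asymptotically independent of all order statistics with rank in $[\varepsilon n,(1-\varepsilon)n]$ at once. The mean of $X$ need not exist.

### 2.4 The Effect of the Order $r$ and of the Level $p$

**Theorem 5.**

*(a) Let $r>3$ and $0<p<1$. There is a distribution with a positive $C^\infty$ density and finite moments of all orders below $r-1$ for which*
$$\limsup_{n\to\infty}\ \inf_{-1\le\rho\le1}\Delta_\rho\big(q_n(p),\hat m_n\big)>0 .$$

*(b) Let $r\ge1$ and let $p_n\in(0,1]$ tend to $1$. There is a distribution with a positive $C^\infty$ density and $\mathbb EX^2=\infty$ for which*
$$\limsup_{n\to\infty}\alpha\big(\hat m_n,\sigma(q_n(p_n))\big)=1/4 .$$

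By (a), the bound $r\le3$ and the exponent $r-1$ in $(T_r)$ are both optimal. By (b), the fixed $\varepsilon$ in (1) cannot be replaced by any prescribed sequence tending to $0$.

### 2.5 Discussion

**Remarks –** Let $F$ be continuous and assume $(T_r)$.

- For $n\ge2$, $\hat m_n$ is a convex and nowhere locally constant function of $X_1$, so it has a continuous law. Hence (1) is uniform convergence of copulas. Kendall's tau therefore tends to $\frac2\pi\arcsin\rho(p)$, and Spearman's rho to $\frac6\pi\arcsin(\rho(p)/2)$.
- The result passes to $h_1(q_n(p))$ and $h_2(\hat m_n)$ for any strictly monotone $h_1,h_2$, differentiable or not. The sign of $\rho(p)$ changes if exactly one of them decreases.
- The estimators are asymptotically independent for every $p\in(0,1)$ if and only if $\mathbb E|X|^{2r}=\infty$. Indeed, under $(M_r)$, $\rho\equiv0$ would force $g=0$.

**Conditions on the underlying distribution –**

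| | Theorems 1 and 7 of [4] | Theorem 1 |
|---|---|---|
| At $q(p)$ | positive derivative of $F$ | none |
| Moments, $r\le3$ | order $2r$ | none |
| Moments, $r>3$ | order $2r$ | order $r-1$, or infinite variance |
| Order $r$ | integer | real |
| Level $p$ | fixed | locally uniform; uniform under $(M_r)$ |

**Methods –** Under $(M_r)$ we use the exponential representation of uniform spacings [16], which also underlies [10] and the second proof in [4].

Without $(M_r)$, a guiding fact is that a sum with infinite variance is spread over a scale larger than $\sqrt n$ [8]. However, $\hat m_n$ need not be close to a sum. We therefore condition on the observations outside a large interval. The event $\{\hat m_n\le y\}$ then becomes, up to a small error, a convex constraint on at most two sums over the remaining observations. The winsorised sample explains only a small part of their covariance. The conditioning is removed by the tensorisation of maximal correlation [20].

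## 3. Examples

**Student distributions.** For three degrees of freedom and the sample variance, the simulation table in [4] has no theoretical benchmark. Theorem 1 shows that the limit is the independence copula. This agrees qualitatively with the decreasing values $0.25, 0.22, 0.19, 0.17$ reported there, although those are empirical Pearson correlations, which our theorem does not address. For the Cauchy distribution, the limit is independence for every $r\ge1$.

**The Cantor distribution.** Take $r=1$ and $p=3/4$. There is no density, and $q_n(p)$ is not even consistent, since $F=3/4$ on $[7/9,8/9]$. Here $\psi(x)=|x-1/2|$, $\|g\|^2=1/72$ and $\int_{3/4}^1g=1/36$. So the copula converges to $C_\rho$ with $\rho=2\sqrt6/9\approx0.54$.

## 4. Conclusion

For an iid sample from any continuous distribution, the dependence of a sample quantile with the sample MAD or the sample variance is asymptotically Gaussian. The moment condition of [4] only decides whether the parameter is given by the formula of that paper or is zero. The same holds for absolute central moments of order up to $3$, and for no larger order. Rates of convergence and dependent data are not treated here.

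# APPENDIX

## A. Proofs under $(M_r)$

The first lemma is known for integer $r$; see [19] and [4].

**Lemma 6.** *Under $(ND)$ and $(M_r)$, $\hat m_n$ satisfies (2) with $D=\mathbb E|X-\mu|^r$.*

**Proof.** With $b_n(t)=n^{-1}\sum_i s(X_i-t)$,
$$\hat m_n-\frac1n\sum_i|X_i-\mu|^r=-r\int_\mu^{\bar X_n}b_n(t)\,dt .$$
The functions $b_n$ are monotone and converge pointwise in probability to $t\mapsto\mathbb E\,s(X-t)$. This limit is continuous at $\mu$, by dominated convergence and $(ND)$. Hence $b_n\to b$ in probability, uniformly on any random interval shrinking to $\mu$. The integral is therefore $(b+o_P(1))(\bar X_n-\mu)$. ∎

**Lemma 7.** *Let $g\in L^2(0,1)$ be centred. For each $K$ there are a $\mathcal U_K$-measurable $Z_K$ and a $Z'_K$ independent of $\mathcal U_K$ such that*
$$\max_K\mathbb E\Big|n^{-1/2}\sum_i g(U_i)-Z_K-Z'_K\Big|\to0 .$$
*Along any subsequence on which $\|g_{K_n}\|\to\kappa$, we have $Z_{K_n}\overset d\to\mathcal N(0,\kappa^2)$ and $Z'_{K_n}\overset d\to\mathcal N(0,\|g\|^2-\kappa^2)$.*

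**Proof.** *Step 1: Construction.* Let $N=n+1$, $U_{(0)}=0$, $U_{(N)}=1$ and $D_j=U_{(j)}-U_{(j-1)}$. The vector $(D_j)$ is distributed as $(\xi_j/\sum_i\xi_i)$, with $\xi_1,\dots,\xi_N$ iid standard exponential. In particular,
$$\mathbb E\Big(\sum_j c_jD_j\Big)^2=\frac{\sum_jc_j^2}{N(N+1)}\qquad\text{if }\sum_jc_j=0. \tag{3}$$

Let $g_j$ be the mean of $g$ on $((j-1)/N,j/N)$. Cut $\{1,\dots,N\}$ into blocks $B$ of consecutive integers, ending at the elements of $K\cup\{N\}$. Put
$$D_B=\sum_{j\in B}D_j,\qquad \bar g_B=\frac1{|B|}\sum_{j\in B}g_j,\qquad Y_B=\sum_{j\in B}(g_j-\bar g_B)\frac{D_j}{D_B}.$$
The $D_B$ generate $\mathcal U_K$. By the exponential representation, the vectors $(D_j/D_B)_{j\in B}$ are themselves uniform spacings, independent of each other and of $\mathcal U_K$. So the $Y_B$ are centred, and (3) applies to them with $|B|$ in place of $N$. Define
$$\Lambda=-\sqrt N\sum_jg_jD_j,\qquad Z_K=-\sqrt N\sum_B\bar g_BD_B,\qquad Z'_K=-\frac1{\sqrt N}\sum_B|B|\,Y_B .$$

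*Step 2: Approximation.* We claim that $n^{-1/2}\sum_i g(U_i)-\Lambda$ and $\Lambda-Z_K-Z'_K$ tend to $0$ in $L^1$, uniformly in $K$. All four variables are linear in $g$ and have second moment at most $\|g\|^2$, by (3). By density, we may assume that $g\in C^2[0,1]$.

Let $e_i=U_{(i)}-i/N$, so that $\mathbb Ee_i^2\le1/N$. Taylor's formula and summation by parts give, respectively,
$$\sum_{i=1}^n g(U_i)=\sum_{i=1}^n g'(i/N)e_i+O\Big(1+\sum_ie_i^2\Big),$$
$$\sqrt N\Lambda=N\sum_{i=1}^n(g_{i+1}-g_i)e_i=\sum_{i=1}^n g'(i/N)e_i+O(1).$$
This proves the first part of the claim.

Next, $\Lambda-Z_K-Z'_K=-\sqrt N\sum_B(D_B-|B|/N)Y_B$. We have $\operatorname{Var}D_B\le|B|/N^2$ and $g_j-\bar g_B=O(|B|/N)$ for $j\in B$. Therefore
$$\mathbb E(\Lambda-Z_K-Z'_K)^2\le\frac1N\sum_B\frac{\sum_{j\in B}(g_j-\bar g_B)^2}{|B|+1}=O\Big(\frac1N\sum_B\frac{|B|^2}{N^2}\Big)=O(1/N).$$

*Step 3: Normality.* Return to a general $g$. Both $Z_K$ and $\Lambda-Z_K$ have the form
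$$\sqrt N\sum_jc_jD_j\overset d=\frac N{\sum_j\xi_j}\cdot\frac1{\sqrt N}\sum_jc_j(\xi_j-1),\qquad\sum_jc_j=0 .$$
Here $\max_j|c_j|\le2\max_j|g_j|=o(\sqrt N)$, because $g^2$ is integrable. The quantity $N^{-1}\sum_j c_j^2$ equals $\|g_K\|^2$ in the first case and $\|g\|^2-\|g_K\|^2+o(1)$ in the second. Lindeberg's theorem gives the two limits. ∎

We will use Plackett's identity [12]. If $\Phi$ is the standard normal cdf and $\varphi_t$ the standard bivariate normal density with correlation $t$, then
$$C_\rho(\Phi(x),\Phi(y))-\Phi(x)\Phi(y)=\int_0^\rho\varphi_t(x,y)\,dt. \tag{4}$$

**Proof of Theorem 2.** By Lemma 6, it suffices to treat (2). Rescale so that $\|g\|=1$, and put $Y_n=\sqrt n(\hat D_n-D)$. Take any sets $K_n$, and pass to a subsequence on which $\|g_{K_n}\|\to\kappa$. Write $Z,Z'$ for the variables of Lemma 7.

Since $Y_n-Z-Z'=o_P(1)$ and $Y_n$ has a continuous limit law, the events $\{Y_n\le y\}$ and $\{Z+Z'\le y\}$ differ with probability $o(1)$, uniformly in $y$. If $\kappa=0$, the same holds with $Z'$ in place of $Z+Z'$, and so $\alpha\to0$.

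Let $\kappa>0$. The probability $\mathbb P(Z+Z'\le y\mid\mathcal U_{K_n})$ is a non-increasing function of $Z$. So the supremum over $E$ in $\alpha(Z+Z',\mathcal U_{K_n})$ is attained at an event saying that $Z$ lies in a half-line. The pair $(Z/\kappa,Z+Z')$ converges to a standard normal pair with correlation $\kappa$. The convergence is uniform over quadrants, as the limiting margins are continuous. By (4),
$$\alpha\to\sup_{x,y}\int_0^\kappa\varphi_t(x,y)\,dt=\int_0^\kappa\frac{dt}{2\pi\sqrt{1-t^2}}=\frac{\arcsin\kappa}{2\pi}.\qquad∎$$

**Proof of Corollary 3.** Let $t=k_n/(n+1)$ and $T=(0,t)\cup(1-t,1)$. For the corresponding set of ranks,
$$\|g_K\|^2\le\int_Tg^2+\frac{(\int_Tg)^2}{1-2t}\to0.\qquad∎$$

**Proof of Theorem 1 under $(M_r)$.** Keep the normalisation $\|g\|=1$. By compactness, it suffices to consider subsequences of levels $p_n\to p\in[0,1]$. Put $k=\lceil np_n\rceil$, $t=k/N$ and $K=\{k\}$. The definitions give
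$$\|g_K\|=|\rho(t)|,\qquad Z_K=\rho(t)\,U^*_n,\qquad\text{where }U_n^*=\frac{\sqrt N(U_{(k)}-t)}{\sqrt{t(1-t)}}.$$

If $p\in\{0,1\}$, then $\rho(t)\to0$, and Theorem 2 gives asymptotic independence. If $0<p<1$, then $U_n^*\overset d\to\mathcal N(0,1)$. By Lemma 7, $(U^*_n,Y_n)$ then converges to a standard normal pair with correlation $\rho(p)$.

In both cases $\Delta_{\rho(p_n)}(U_{(k)},\hat m_n)\to0$, by continuity of $\rho(\cdot)$ and of $(\rho,u,v)\mapsto C_\rho(u,v)$. The claim follows because $\{X_{(k)}\le x\}=\{U_{(k)}\le F(x)\}$. ∎

## B. Proofs when $(M_r)$ Fails

For an event $E$, put $\beta(E)=\mathbb E|\mathbb P(E\mid\mathcal W_n)-\mathbb P(E)|$. This quantity is subadditive over disjoint unions, and $|\beta(E)-\beta(E')|\le2\,\mathbb P(E\triangle E')$.

Consider a truncation level $M>\ell$ with $p_M=\mathbb P(|X|\le M)\ge1/2$. Let $\mathbb E_M$ denote expectation under the law of $X$ given $|X|\le M$. Define
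$$\mathcal O_M=\sigma\big(X_i\mathbf 1_{|X_i|>M}:i\le n\big),\qquad I=\{i\le n:|X_i|\le M\},$$
$$\nu_n(f)=\frac1{\sqrt n}\sum_{i\in I}\big(f(X_i)-\mathbb E_Mf(X)\big).$$
Given $\mathcal O_M$, the set $I$ is known, and the $X_i$, $i\in I$, are iid with the truncated law. When $f$ depends on a random parameter, that parameter is held fixed in $\mathbb E_M$.

### B.1 Convex Constraints on Truncated Sums

**Lemma 8.** *Let $\Theta$ be a compact metric space and let $(a,x)\mapsto v_a(x)\in\mathbb R^d$ be continuous on $\Theta\times\mathbb R$. Suppose that*
$$\mathbb E\langle\gamma,v_a(X)\rangle^2=\infty\qquad\text{for all }a\in\Theta,\ \gamma\ne0. \tag{5}$$
*Given $\delta>0$, every sufficiently large $M$ has the following property. If $\theta_n\in\Theta$ and the closed convex sets $S_n\subset\mathbb R^d$ (possibly empty) are $\mathcal O_M$-measurable, and $R_n=o_P(1)$, then*
$$\limsup_n\beta(E_n)\le\delta\qquad\text{for }E_n=\{\nu_n(v_{\theta_n})+R_n\in S_n\}.$$

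**Proof.** *Step 1: Splitting the covariance.* Write
$$v_a(X)-\mathbb E_Mv_a(X)=u_a(X)+\tilde u_a(X),\qquad u_a(X)=\mathbb E_M[v_a(X)\mid w(X)]-\mathbb E_Mv_a(X).$$
Let $\Gamma_a$ and $\Sigma_a$ be the covariance matrices of $u_a(X)$ and $\tilde u_a(X)$ under $\mathbb E_M$. We claim that there are $\kappa_M\to0$ such that, for large $M$ and all $a$,
$$\Sigma_a\succeq\mathrm{Id},\qquad\Gamma_a\preceq\kappa_M\Sigma_a. \tag{6}$$

Let $f=\langle\gamma,v_a(X)\rangle$ with $|\gamma|=1$, and let $Q_M=\mathbb E[f^2;|X|\le M]$. This is continuous in $(a,\gamma)$ and increases to $\infty$ with $M$. By compactness, it does so uniformly. For each fixed $t$, Cauchy–Schwarz gives
$$\mathbb E[|f|;|X|\le M]\le\sup_{a,\,|x|\le t}|v_a(x)|+\sqrt{\mathbb P(|X|>t)\,Q_M}.$$
Hence the left side is $o(\sqrt{Q_M})$ as $M\to\infty$, uniformly in $(a,\gamma)$.

Now $\mathbb E_M[f\mid w(X)]$ equals $f$ when $|X|<\ell$. Otherwise it is the conditional mean of $f$ given $X\in[\ell,M]$ or given $X\in[-M,-\ell]$. Each of these intervals is either null for all $M$, or has probability bounded away from $0$ for large $M$. So $\mathbb E_M[f\mid w(X)]$ is uniformly $o(\sqrt{Q_M})$. It follows that $\gamma^t\Gamma_a\gamma=o(Q_M)$ and $\gamma^t\Sigma_a\gamma\ge(1-o(1))Q_M$, which proves (6).

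*Step 2: Conditional normal approximation.* Fix such an $M$ and let $\mathcal G=\mathcal O_M\vee\mathcal W_n$. The vector $\nu_n(u_{\theta_n})$ is $\mathcal G$-measurable. Given $\mathcal G$, the vector $\sqrt n\,\nu_n(\tilde u_{\theta_n})$ is a sum of independent, centred, uniformly bounded vectors. Let $N_\pm$ count the indices with $\ell\le\pm X_i\le M$. The conditional covariance of $\nu_n(\tilde u_{\theta_n})$ is
$$\sum_\pm\frac{N_\pm}n\operatorname{Cov}\big(v_a(X)\mid\ell\le\pm X\le M\big)\Big|_{a=\theta_n}=p_M\Sigma_{\theta_n}+o_P(1),$$
where null intervals are omitted.

We use two standard facts, with constants $c_d$ depending only on $d$.

- If independent centred vectors $\zeta_i$ have a sum with identity covariance, the law of that sum differs from $\mathcal N(0,\mathrm{Id})$ by at most $c_d\sum_i\mathbb E|\zeta_i|^3$ on every convex set [1].
- The $\eta$-neighbourhood of the boundary of a convex set has standard normal measure at most $c_d\eta$ [2, §3].

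By the first fact and (6), the law of $\nu_n(v_{\theta_n})$ given $\mathcal G$ is within $o_P(1)$ of $\mathcal N(\nu_n(u_{\theta_n}),p_M\Sigma_{\theta_n})$, uniformly over convex sets.

On $\{|R_n|<\eta\}$, the event $E_n$ lies between the events that $\nu_n(v_{\theta_n})$ belongs to the inner and to the outer $\eta$-parallel set of $S_n$. Both sets are convex. Apply the second fact, let $n\to\infty$, and then let $\eta\to0$. This gives
$$\mathbb E\big|\mathbb P(E_n\mid\mathcal G)-\mathcal N\big(\nu_n(u_{\theta_n}),p_M\Sigma_{\theta_n}\big)(S_n)\big|\to0 .$$

Put $\Pi_n=\mathcal N(0,p_M\Sigma_{\theta_n})(S_n)$, an $\mathcal O_M$-measurable variable in $[0,1]$. The total variation distance between $\mathcal N(z,\Sigma)$ and $\mathcal N(0,\Sigma)$ is at most $|\Sigma^{-1/2}z|$. Given $\mathcal O_M$, the vector $\nu_n(u_{\theta_n})$ is centred with covariance $(|I|/n)\Gamma_{\theta_n}$. By (6) and $\mathbb E|I|=np_M$,
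$$\limsup_n\mathbb E\big|\mathbb P(E_n\mid\mathcal G)-\Pi_n\big|\le\sqrt{d\kappa_M}. \tag{7}$$

*Step 3: Removing the conditioning.* With the convention $0/0=0$, let
$$\lambda_M=\max_\pm\frac{\mathbb P(\pm X>M)}{\mathbb P(\pm X\ge\ell)},$$
so that $\lambda_M\to0$. Let $h$ be a square-integrable function of $X\mathbf 1_{|X|>M}$. After subtracting a constant, $h$ vanishes on $\{|X|\le M\}$. Cauchy–Schwarz then gives $\mathbb E\big(\mathbb E[h\mid w(X)]^2\big)\le\lambda_M\mathbb Eh^2$ and $\operatorname{Var}h\ge p_M\mathbb Eh^2$. So the maximal correlation between $X\mathbf 1_{|X|>M}$ and $w(X)$ is at most $\sqrt{2\lambda_M}$.

For $n$ iid pairs, the maximal correlation between the vector of first components and the vector of second components equals that of a single pair [20]. Hence $\operatorname{Var}\mathbb E[\Pi_n\mid\mathcal W_n]\le2\lambda_M$. Together with (7),
$$\limsup_n\beta(E_n)\le2\sqrt{d\kappa_M}+\sqrt{2\lambda_M},$$
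which is at most $\delta$ for large $M$. ∎

### B.2 Proof of Theorem 4

It suffices to show that $\beta(E_n)\to0$ for $E_n=\{n\hat m_n\le y_n\}$, where $(y_n)$ is an arbitrary real sequence.

**Part 1 – A conditional expansion.** Fix $M$. Let $V_n=\nu_n(x\mapsto x)$, which is $O_P(1)$, and set
$$a_n=\bar X_n-\frac{V_n}{\sqrt n},\qquad G_n(t)=\sum_{i\notin I}|X_i-t|^r+|I|\,\mathbb E_M|X-t|^r .$$
The number $a_n$ and the convex function $G_n$ are $\mathcal O_M$-measurable. We have the exact identity
$$n\hat m_n=G_n\big(a_n+V_n/\sqrt n\big)+\sqrt n\,\nu_n\big(|\cdot-\bar X_n|^r\big). \tag{8}$$

For all absolutely continuous $f$ simultaneously, integration by parts gives
$$|\nu_n(f)|\le\sup_x\big|\nu_n(\mathbf 1_{(-\infty,x]})\big|\int_{-M}^M|f'|. \tag{9}$$
The supremum is $O_P(1)$ by the Dvoretzky–Kiefer–Wolfowitz inequality [11], applied given $\mathcal O_M$.

With $\omega(a)=(1+|a|)^{r-2}$, we also have
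$$\lim_{h\to0}\ \sup_{a\in\mathbb R}\frac1{\omega(a)}\int_{-M}^M|s(x-a-h)-s(x-a)|\,dx=0. \tag{10}$$
For $|a|\le2M+2$, this is continuity of translation in $L^1$. For larger $|a|$, it follows from the mean value theorem, since $s'(t)=(r-1)|t|^{r-2}$.

Combining (8), (9) and (10), we obtain
$$n\hat m_n=G_n\big(a_n+V_n/\sqrt n\big)+\sqrt n\,\big\{\nu_n(|\cdot-a_n|^r)+\omega(a_n)\,o_P(1)\big\}. \tag{11}$$
No moment has been used so far. By $(T_r)$, the following three cases are exhaustive.

**Part 2 – The case $\mathbb E|X|^{\max(1,r-1)}<\infty$.** Both $\bar X_n$ and $a_n$ tend to $\mu$ in probability. By (9) and (10),
$$\nu_n(|\cdot-\bar X_n|^r)=\nu_n(|\cdot-\mu|^r)+o_P(1).$$
Almost everywhere, $-G_n'(t)/(rn)$ equals
$$\frac1n\sum_{i\notin I}s(X_i-t)+\frac{|I|}n\,\mathbb E_Ms(X-t).$$
This is monotone in $t$ and converges pointwise in probability to $\mathbb E\,s(X-t)$. As in Lemma 6, $G_n(\bar X_n)-G_n(a_n)=-\sqrt n\,(rbV_n+o_P(1))$. Thus (8) becomes
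$$n\hat m_n=G_n(a_n)+\sqrt n\,\big(\nu_n(\psi)+o_P(1)\big).$$

For some $c>0$ we have $\psi(x)\ge c|x|^r$ for large $|x|$, using $|b|<1$ when $r=1$. So $\mathbb E\psi(X)^2=\infty$. Lemma 8 applies with $d=1$, $v=\psi$ and half-lines $S_n$. As $\delta$ is arbitrary, $\beta(E_n)\to0$.

**Part 3 – The case $r>1$, $\mathbb EX^2=\infty$.** Define
$$f_a(x)=\frac{|x-a|^r-|a|^r+r\,s(a)x}{\omega(a)}\quad(a\in\mathbb R),\qquad f_{\pm\infty}(x)=\frac{r(r-1)}2x^2 .$$
By Taylor's formula, $v_a(x)=(x,f_a(x))$ is continuous on $[-\infty,\infty]\times\mathbb R$. Each $f_a$ grows faster than linearly in both directions. So every non-trivial linear combination of $x$ and $f_a(x)$ is, for large $|x|$, at least a positive multiple of $|x|$ in absolute value. Hence (5) holds.

By (11), $E_n=\{\nu_n(v_{a_n})+R_n\in S_n\}$, where $R_n=(0,o_P(1))$ and
$$S_n=\big\{(z_1,z_2):\ G_n(a_n+z_1/\sqrt n)+\sqrt n\,\big(\omega(a_n)z_2-r\,s(a_n)z_1\big)\le y_n\big\}.$$
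This set is closed, convex and $\mathcal O_M$-measurable. Lemma 8 gives $\beta(E_n)\to0$.

**Part 4 – The case $r=1$, $\mathbb E|X|=\infty$.** Fix $\delta>0$, and take $M$ from Lemma 8 with $d=1$ and $v(x)=x$. If $|\bar X_n|>M$, then $|\cdot-\bar X_n|$ is affine on $[-M,M]$. If moreover $|\bar X_n-a_n|<M$, which has probability tending to $1$, then (8) reads
$$n\hat m_n=G_n\big(a_n+V_n/\sqrt n\big)-\sqrt n\operatorname{sgn}(a_n)V_n .$$
The right side is an $\mathcal O_M$-measurable convex function evaluated at $V_n$. Lemma 8, with $S_n=\emptyset$ off $\Omega_n$, therefore gives
$$\limsup_n\beta(E_n\cap\Omega_n)\le\delta\qquad\text{if }\Omega_n\in\mathcal O_M\text{ and }\mathbb P\big(\Omega_n,\,|\bar X_n|\le M\big)\to0. \tag{12}$$

If one of $\mathbb EX^+$ and $\mathbb EX^-$ is finite, then $|\bar X_n|\to\infty$ almost surely. We take $\Omega_n$ to be the whole space and are done.

Otherwise both tails have infinite second moment. Let $\Theta=[-M-1,M+1]$ and $v_a(x)=(x,|x-a|)$. Every non-trivial combination of the two components has non-zero slope in at least one tail, so (5) holds. Take $M'>M$ from Lemma 8 for this family, and let $a_n'$ be the version of $a_n$ at level $M'$. Put
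$$\Omega_n=\{a'_n\notin\Theta\}\in\mathcal O_{M'}\subset\mathcal O_M .$$
Since $\bar X_n-a_n'=o_P(1)$, (12) applies.

By (11) at level $M'$, where $\omega\le1$, the event $E_n\setminus\Omega_n$ also has the form required in Lemma 8. Here $\theta_n=a_n'$ off $\Omega_n$, while $\theta_n=0$ and $S_n=\emptyset$ on $\Omega_n$. Adding the two bounds gives $\limsup_n\beta(E_n)\le2\delta$. ∎

### B.3 End of the Proof of Theorem 1

Suppose that $(M_r)$ fails, and choose $\ell$ with $\mathbb P(|X|\ge\ell)<\varepsilon$. With probability tending to $1$, fewer than $\varepsilon n$ observations lie outside $(-\ell,\ell)$. On that event, $q_n(p)=w(q_n(p))$ for all $p\in[\varepsilon,1-\varepsilon]$. The variable $w(q_n(p))$ is an order statistic of the winsorised sample, so it is $\mathcal W_n$-measurable. Theorem 4 now gives (1) with $\rho(p)=0$. ∎

## C. Proof of Theorem 5

**Part 1 – A common construction.** Start from $H_0=\mathcal N(0,1)$ and $n_0=1$. We will choose increasing sample sizes $n_j$ and mixtures
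$$H_j=(1-\varepsilon_j)H_{j-1}+\varepsilon_j\,\mathcal N(A_j,\sigma_j^2),\qquad \varepsilon_j\le\frac{2^{-j}}{n_{j-1}},\quad A_j\ge j,\quad0<\sigma_j\le1. \tag{13}$$
The $H_j$ converge in total variation to a normal mixture $F$. Its $j$-th weight lies between $c\,\varepsilon_j$ and $\varepsilon_j$, where $c=\prod_{i\ge1}(1-\varepsilon_i)>0$. Also $cH_j\le F$ as measures.

The density of $F$ is positive. It is $C^\infty$, because on each compact set the derivatives of a given order of the component densities are bounded uniformly in $j$.

The total variation distance from $F$ to $H_j$ is at most $2^{-j}/n_j$. So at sample size $n_j$, probabilities may be computed under $H_j$ with error at most $2^{-j}$.

**Part 2 – Proof of (a).** Let $H$ be a finite normal mixture with mean $\mu$, $r$-th absolute central moment $m$ and $p$-quantile $q_H$. Put $\varrho(H)=\operatorname{Cor}_H(X,\mathbf 1_{X>q_H})>0$. Draw $n$ observations from
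$$(1-1/n)H+n^{-1}\mathcal N(A,n^{-2}),\qquad A=(n\log n)^{1/(r-1)} .$$
Because $r>3$, we have $A=o(\sqrt n)$. The number $J$ of observations from the new component converges in law to a Poisson variable with mean $1$.

Condition on $J=k$, with $k$ fixed. The $k$ new observations equal $A+O_P(1/n)$ and change the sample mean by $o_P(n^{-1/2})$. The event $E=\{q_n(p)\le q_H\}$ says that at least $np$ observations are at most $q_H$. So the bivariate central limit theorem gives
$$\mathbb P(E\mid J=k)\to\tfrac12,\qquad\mathbb P(\bar X_n\ge\mu\mid J=k)\to\tfrac12,$$
$$\mathbb P(E,\ \bar X_n\ge\mu\mid J=k)\to\frac14-\frac{\arcsin\varrho(H)}{2\pi}.$$

The observations from $H$ contribute $nm+O_P(\sqrt n)$ to $n\hat m_n$. Expand the other $k$ terms and use $A^{r-1}=n\log n$. With $c_k=nm+k(A-\mu)^r$, this yields
$$n\hat m_n=c_k-\sqrt n\log n\,\big\{kr\sqrt n(\bar X_n-\mu)+o_P(1)\big\}.$$
The gaps $c_{k+1}-c_k$ are of larger order than $\sqrt n\log n$, and $J$ is tight. So, up to events of vanishing probability,
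$$E'=\{n\hat m_n\le(c_0+c_1)/2\}=\{J=0\},$$
$$E''=\{n\hat m_n\le c_1\}=\{J=0\}\cup\{J=1,\ \bar X_n\ge\mu\}.$$
Consequently,
$$\begin{gathered}\mathbb P(E)\to\frac12,\qquad\mathbb P(E')\to\frac1e,\qquad\mathbb P(E'')\to\frac3{2e},\\ \operatorname{Cov}(\mathbf 1_E,\mathbf 1_{E'})\to0,\qquad\operatorname{Cov}(\mathbf 1_E,\mathbf 1_{E''})\to-\frac{\arcsin\varrho(H)}{2\pi e}.\end{gathered} \tag{14}$$

At stage $j$, take $H=H_{j-1}$, $\varepsilon_j=\sigma_j=1/n_j$ and $A_j=(n_j\log n_j)^{1/(r-1)}$. Choose $n_j$ so large that (13) holds and the five limits in (14) are reached within $1/j$.

Since $n_j\ge2^j$, we have $\sum_jA_j^t/n_j<\infty$ for $t<r-1$. So $F$ has the required moments, and in particular a finite variance. Together with $cH_j\le F$ and convergence in total variation, this gives $\varrho(H_j)\to\varrho(F)>0$.

Suppose that $\inf_\rho\Delta_\rho\to0$ along $(n_j)$. By (14), a limit point $\rho$ of the minimisers would satisfy
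$$C_\rho\Big(\frac12,\frac1e\Big)=\frac1{2e},\qquad C_\rho\Big(\frac12,\frac3{2e}\Big)<\frac3{4e}.$$
By (4), the first relation forces $\rho=0$, which contradicts the second.

**Part 3 – Proof of (b).** Let $l=n-\lceil np_n\rceil+1=o(n)$. Choose $\varepsilon=\varepsilon(n)$ so that a binomial $(n,\varepsilon)$ variable is smaller than $l$ with probability $1/2$. By the law of large numbers, $\varepsilon(n)\to0$.

Draw $n$ observations from $(1-\varepsilon)H_{j-1}+\varepsilon\,\mathcal N(A,1)$, and let $J$ count those from the new component. For fixed $n$, as $A\to\infty$, we have in probability
$$\frac{q_n(p_n)}A\to\mathbf 1_{J\ge l},\qquad\frac{\hat m_n}{A^r}\to h(J/n),\qquad\text{where }h(t)=t(1-t)^r+(1-t)t^r .$$
The function $h$ is strictly increasing on some interval $[0,t_0]$, and $\mathbb P(J>t_0n)\le\varepsilon/t_0$.

Choose first $n=n_j$ large and then $A=A_j$ large. We can arrange that (13) holds, that $\varepsilon_jA_j^2\ge1$, and that each of the events
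$$\{q_n(p_n)\le A/2\},\qquad\big\{\hat m_n\le A^rh\big((l-\tfrac12)/n\big)\big\}$$
differs from $\{J<l\}$ with probability at most $1/j$. Then $\mathbb EX^2=\infty$ under $F$, and the covariance of the two indicators tends to $1/4$ along $(n_j)$. ∎
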